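# What Pursuit Learning with Finite Windows Maximizes: Steady-State Rate Assignment from ACK/NACK Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—The pursuit algorithm of [1] assigns transmission rates using the last $M$ ACK/NACK signals of each rate. It moves the assignment probabilities in steps of $1/N$ and keeps them above a bias $B$. We ask which rate it settles on when the channel is stationary with independent frame errors, higher rates are less reliable, and ties go to the lowest rate. For $M\to\infty$ with $N=o(M)$ and $B=e^{-\beta M+o(M)}$, we find the exact exponent of the long-run frequency of every rate. In this regime the algorithm maximizes the worst-case throughput over a Kullback–Leibler ball of radius $\beta$. It abandons the best rate at an explicit critical bias, unless that rate is the lowest one. We also show that resolution can substitute for memory: for large $M$ and $N$ subexponential in $M$, the critical bias is $e^{-\Theta(M+N)}$.**

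***Index Terms*—stochastic learning, pursuit algorithm, adaptive rate assignment, large deviations.**

## I. Introduction

A transmitter can adapt its rate without channel estimates by learning from the ACK/NACK signals of the data link layer. Haleem and Chandramouli [1] built such a method from the discretized pursuit automaton [2]. They made two changes for the sake of adaptivity: each rate remembers only its own last $M$ signals, and each rate keeps a probability of at least $B$. Since the bias is spent on inferior rates, one would like it to be small when the channel varies slowly.

The two changes interact, because the window of a rate moves only when that rate is used. A run of NACKs takes the rate out of service, and the bad window then stays in place for about $1/B$ frames or more. The analysis in [1] treats the windows as independent binomial samples, so its probability of detecting the best rate contains neither $B$ nor $N$. This leaves open what the algorithm optimizes in the long run.

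The convergence theory of pursuit learning, including the corrected proofs in [3] and [4], uses estimates that retain all past samples. The persistence of bad estimates is known in the behavioral literature as the hot stove effect [5]. Sarin and Vahid [6] showed that a greedy learner with recency-weighted estimates and no exploration ends at a maximin action. Denrell [7] obtained limiting choice probabilities under the logit rule, where each action can be analyzed separately. Haupt and Narayanan [8] proved risk aversion of $\varepsilon$-greedy learning with unlimited memory among actions of equal mean. Xu and Yun [9] found a dichotomy between update speed and memory decay for a proportional rule. Bandits with finite memory go back to Robbins [10]. To our knowledge, no earlier work determines the criterion followed between mean maximization and maximin choice by a learner that pursues its current leader, or the frequencies of its actions there.

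In this paper we determine both when $N=o(M)$. The criterion is the entropic value-at-risk [11] of the throughput, with radius $\frac1M\ln\frac1B$, although the algorithm computes no such quantity. We then show that a fine resolution restores the throughput criterion.

The algorithm and the channel are specified in Section II. The steady state is analyzed in Section III. Section IV evaluates the formulas on an example, and Section V concludes.

## II. Windowed Pursuit Learning and Rate Selection

There are $r\ge2$ rates $0<R_1<\dots<R_r$ with success probabilities $1>q_1>\dots>q_r>0$. The throughputs $D_i=R_iq_i$ have a unique maximizer $m$. The parameters are integers $M,N\ge1$ and a bias $0<B\le 1/(2r)$.

Let $J_i(k)$ be 1 or 0 as the $k$th use of rate $i$ returns an ACK or a NACK. For $k\ge1$ these variables are independent with means $q_i$. The values with $k\le0$ hold the initial window, padded on the left with zeros. The estimate of rate $i$ at *position* $k$ is

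$$X_i(k)=\frac{R_i}{M}\sum_{l=k-M+1}^{k}J_i(l).\tag{1}$$

If $L_i(n)$ counts the uses of rate $i$ in the first $n$ transmission time intervals (TTIs), its current estimate is $\hat D_i(n)=X_i(L_i(n))$. The *leader* $\hat m(n)$ is the smallest index maximizing $\hat D_i(n)$. This tie rule, which [1] leaves unspecified, is assumed throughout.

### A. Pseudocode of the algorithm

Start from any windows and any probability vector $p(1)$ with entries at least $B$.

**Repeat** for $n=1,2,\dots$

1) Transmit at a rate drawn from $p(n)$.
2) Push the ACK/NACK signal into the window of that rate.
3) Determine the leader $\hat m=\hat m(n)$.
4) Set

$$p_i(n+1)=\max\{p_i(n)-1/N,\,B\}\ \ (i\ne\hat m),\qquad p_{\hat m}(n+1)=1-\sum_{i\ne\hat m}p_i(n+1).\tag{2}$$

**End Repeat**

Three properties follow directly.

- (P1) Always $p_i(n)\ge B$.
- (P2) If $i$ is not the leader at any of the times $n-N,\dots,n-1$, then $p_i(n)=B$.
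- (P3) One use changes an estimate by at most $R_r/M$.

By (P1), step 1 can be realized as follows. Independently of everything else, a TTI is a *probe* with probability $rB$, and a probe draws its rate uniformly. Any other TTI draws rate $i$ with probability $(p_i(n)-B)/(1-rB)$. Thus a rate with $p_i(n)=B$ is used only in probes.

## III. Steady State of the Rate Assignment Algorithm

Let $d(u\|q)=u\ln\frac uq+(1-u)\ln\frac{1-u}{1-q}$. Define

$$I_i(y)=d(y/R_i\,\|\,q_i)\ \text{ for }0\le y\le D_i,\qquad I_i(y)=0\ \text{ for }y\ge D_i.\tag{3}$$

This function is continuous and is strictly decreasing on $[0,D_i]$. Also $I_i(0)=-\ln(1-q_i)$, so $I_1(0)>\dots>I_r(0)$. The *robust throughput* of radius $\beta$ is

$$V_i(\beta)=\min\{R_iu:\ d(u\|q_i)\le\beta\}=\min\{y\ge0:\ I_i(y)\le\beta\}.\tag{4}$$

Call a window *fresh* if none of its signals has yet been observed. Let $F_i(y)$ be the probability that a fresh window of rate $i$ has estimate at most $y$. We use the standard binomial bounds [12]

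$$e^{-MI_i(y)-o(M)}\le F_i(y)\le e^{-MI_i(y)}\qquad(y\ge0\text{ fixed}).\tag{5}$$

We also use the fact that a binomial variable of mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

### A. Regeneration and counting

*Lemma 1:* Suppose that $T_0=(r+2)(M+N)$ consecutive TTIs contain no probe and no ACK. Then at their end all windows are zero and $p_j=B$ for all $j\neq 1$, whatever the initial state.

*Proof:* Suppose that throughout the first $r(M+N)+1$ of these TTIs some window is nonzero. Then a rate with a zero window is never the leader. Each rate has a zero window after at most $M$ uses, and by (P2) it is used at most $N$ more times. This allows only $r(M+N)$ uses in all, a contradiction. So all windows become zero. From then on rate 1 leads, and (P2) completes the proof. ■

The windows and $p$ therefore form a Markov chain that returns to one fixed state with geometric tails. It has a unique stationary law, and $L_j(n)/n$ converges almost surely to a constant $\pi_j$ that does not depend on the initial state. From now on the chain is started in its stationary law.

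The next lemma is a form of Wald's identity. It says that windows counted per *use* are unbiased, although windows counted per TTI are not. A similar change of clock underlies the logit formula of [7].

*Lemma 2:* Fix a rate $i$ and a set $\mathcal A\subset\{0,1\}^{2K}$. Mark position $k$ if $(J_i(k-K+1),\dots,J_i(k+K))\in\mathcal A$. Let $\mu$ be the probability of $\mathcal A$ under independent signals of mean $q_i$. Let $U$ count the uses of rate $i$ in TTIs $n_0+1,\dots,n_0+T$, and let $U'$ count those made from a marked position. Then

$$|E[U']-\mu E[U]|\le K.\tag{6}$$

This also holds conditionally on the history at time $n_0$ and on the entire signal sequences of the other rates. If the mark of position $k$ depends only on the $J_i(l)$ with $l>k-M$, then

$$E\big[p_i(n+1)\,\mathbf 1\{L_i(n)\text{ is marked}\}\big]=\mu\pi_i.\tag{7}$$

*Proof:* Put $a=L_i(n_0)$ and let $\chi_k$ indicate a mark at $k$. The sum $U'=\sum_{s<U}\chi_{a+s}$ differs by at most $K$ from $\sum_{s<U}\chi_{a+s+K}$. The variable $\chi_{a+s+K}$ depends only on signals of rate $i$ after position $a+s$, while the event $\{U>s\}$ is decided before any of those is read. The second sum therefore has mean $\mu E[U]$, with or without the conditioning. This proves (6).

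Under the last hypothesis the left side of (7) does not depend on $n$, and it equals $E[U']/T$. Since $E[U]=T\pi_i$, letting $T\to\infty$ in (6) gives (7). ■

### B. Asymptotic Theorems

Theorem 1 gives the exponent of every frequency $\pi_j$ when $N=o(M)$, and Corollary 1 identifies the selected rate. Theorem 2 describes how this rate changes with the bias. Theorem 3 allows $N$ to be much larger than $M$.

The formula in Theorem 1 can be read as follows. Probes are about $e^{\beta M}$ TTIs apart. Between two probes, rate $k$ meets a window below the level $y$ with probability about $e^{-M(I_k(y)-\beta)^+}$. If every competitor of rate $j$ does so, then $j$ is used until its own estimate falls to $y$. This takes a fraction $e^{-M(\beta-I_j(y))^+}$ of the interval. The level $y$ that contributes most determines $\pi_j$.

*Theorem 1:* Let $M\to\infty$ with $N/M\to0$ and $\frac1M\ln\frac1B\to\beta\in(0,\infty)$. For every $j\neq1$, and also for $j=1$ if $\beta\le I_1(0)$,

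$$-\frac1M\ln\pi_j\ \longrightarrow\ \mathcal E_j(\beta):=\min_{y\ge0}\Big\{(\beta-I_j(y))^++\sum_{k\ne j}(I_k(y)-\beta)^+\Big\}.\tag{8}$$

In the remaining case $\beta>I_1(0)$, we have $\pi_1\to1$.

*Proof:* Write

$$\Phi(y,y')=(\beta-I_j(y'))^++\sum_{k\ne j}(I_k(y)-\beta)^+.$$

This function is uniformly continuous, and $\mathcal E_j(\beta)=\min_y\Phi(y,y)$. Fix $\delta>0$ and take $M$ so large that $NR_r/M<\delta$.

*Upper bound on $\pi_j$.* Let $T=\lceil M^3/B\rceil$, and let $U$ count the uses of $j$ in TTIs $T+1,\dots,2T$. Let $\Omega$ be the event that every rate is used at least $M$ times in the first $T$ TTIs. By (P1), $\Pr(\Omega^c)\le re^{-M^3/8}$. Define

$$Y=\max_{k\ne j}\ \min_{M\le l\le2T}X_k(l).$$

The windows involved are fresh at time 0, and different rates have independent signals. Hence

$$\Pr\{Y\le y\}\le\prod_{k\ne j}\min\{1,2TF_k(y)\}\le\exp\Big(-M\sum_{k\ne j}(I_k(y)-\beta)^++o(M)\Big).\tag{9}$$

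On $\Omega$, rate $j$ can lead at a time $n\in[T,2T]$ only if $\hat D_j(n)\ge Y$.

Condition on the history at time $T$ and on the signal sequences of the other rates. These determine $\Omega$ and $Y$. Assume that $\Omega$ holds, and let $y$ be the smallest positive multiple of $\delta$ with $Y\le y$. Then $Y\ge y-\delta$. Mark positions of rate $j$ as follows.

- If $y\ge2\delta$, mark $l$ when $X_j(l)\le y-2\delta$.
- If $y=\delta$ and $j\ne1$, mark $l$ when the last $M+N$ signals are NACKs.

In both cases $\mu\ge\exp(-MI_j((y-2\delta)^+)-o(M))$.

Suppose $L_j(n)$ is marked and $T+N\le n\le 2T$. At the times $n-N+1,\dots,n$, the estimate of $j$ is below $Y$ in the first case, by (P3). In the second case it is zero, so $j$ loses to rate 1. Thus $j$ leads at none of these times, and $p_j(n+1)=B$ by (P2).

It follows that the conditional mean of $U'$ is at most $N+BT$. Applying (6) with $K=M+N$, the conditional mean of $U$ is at most $(BT+M+2N)/\mu=e^{o(M)}/\mu$. Since also $U\le T=e^{\beta M+o(M)}$,

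$$\frac1T E[U\mid\cdot\,]\le\exp\Big(-M\big(\beta-I_j((y-2\delta)^+)\big)^++o(M)\Big).\tag{10}$$

In the omitted case $y=\delta$, $j=1$, inequality (10) is trivial because $\beta\le I_1(0)$.

The variable $y$ takes a bounded number of values. Summing (10) against (9) gives

$$\pi_j=\frac{E[U]}T\le re^{-M^3/8}+\sum_y e^{-M\Phi(y,(y-2\delta)^+)+o(M)}.$$

Letting $M\to\infty$ and then $\delta\to0$ yields $\liminf(-\frac1M\ln\pi_j)\ge\mathcal E_j(\beta)$.

*Lower bound on $\pi_j$.* Fix $y\ge0$ and put $y'=y+\delta$. We show that

$$\pi_j\ge e^{-M\Phi(y,y')-o(M)}.\tag{11}$$

If $y'\ge D_j$, then $\Phi(y,y')\ge\beta$, and (11) follows from $\pi_j\ge B$. So let $y'<D_j$.

Mark position $l$ of rate $j$ if $X_j(l')\le y'$ for some $l'$ with $l\le l'<l+M$. By (7) and (P1),

$$B\Pr\{0\text{ is marked}\}\le MF_j(y')\,\pi_j.$$

If the probability on the left is at least $1/2$, then $\pi_j\ge B/(2MF_j(y'))$, which implies (11). Assume therefore that it is less than $1/2$. Put

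$$T=\Big\lfloor\frac1{2rB}\Big\rfloor,\qquad S=\Big\lfloor \frac T{4r}\Big\rfloor,\qquad H=\min\Big\{\Big\lfloor \frac T2\Big\rfloor,\Big\lfloor\frac1{4F_j(y')}\Big\rfloor\Big\}.$$

Consider the following independent events.

- $G_0$: the first $T$ TTIs contain no probe. Its probability is at least $1/2$.
- $G_j$: $X_j(l)>y'$ for $0\le l\le H$. The positions $l\ge M$ are fresh, so its probability is at least $\frac12-HF_j(y')\ge\frac14$.
- $G_k$, for each rate $k\ne j$: $X_k(l)\le y$ for some $M\le l\le S$. Using disjoint windows,

$$\Pr(G_k)\ge\tfrac12\min\{1,\lfloor S/M\rfloor F_k(y)\}\ge e^{-M(I_k(y)-\beta)^+-o(M)}.$$

On the intersection of these events, rate $j$ is used at least $H$ times in the first $T$ TTIs. To see this, suppose not. Then $\hat D_j(n)>y'$ for all $n\le T$. Once a rate $k\ne j$ reaches the position supplied by $G_k$, its estimate stays below $y'$ through its next $N$ uses, by (P3), so it does not lead. After $N$ TTIs its probability is $B$, and in the absence of probes it is not used again. The other rates thus take at most $(r-1)(S+N)\le T/2$ TTIs for large $M$. This leaves at least $H$ for rate $j$, a contradiction.

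Consequently $T\pi_j\ge\frac H8\prod_{k\ne j}\Pr(G_k)$. By (5), $H/T\ge e^{-M(\beta-I_j(y'))^+-o(M)}$, and (11) follows. Letting $\delta\to0$ and minimizing over $y$ completes the proof of (8).

Finally, if $\beta\ge I_1(0)$, then $\mathcal E_j(\beta)\ge\beta-I_j(0)>0$ for every $j\ne1$. Hence $\pi_1\to1$. ■

*Corollary 1:* In the regime of Theorem 1, let $\beta<I_1(0)$. Every rate that does not maximize $V_i(\beta)$ has frequency exponentially small in $M$. In particular, if the maximizer $m_\beta$ is unique, then $\pi_{m_\beta}\to1$. For $\beta\ge I_1(0)$ the same conclusion holds with $m_\beta=1$.

*Proof:* If $\mathcal E_j(\beta)=0$, then some $y$ satisfies $I_j(y)\ge\beta$ and $I_k(y)\le\beta$ for all $k\ne j$. This gives $V_j(\beta)\ge y\ge V_k(\beta)$, so $j$ is a maximizer. The case $\beta\ge I_1(0)$ was treated at the end of the previous proof. ■

*Theorem 2:* For $i<j$ there is $\beta_{ij}\in[0,I_j(0))$ such that $V_j(\beta)>V_i(\beta)$ for $0<\beta<\beta_{ij}$, and $V_j(\beta)<V_i(\beta)$ for $\beta_{ij}<\beta<I_i(0)$. Hence $m_\beta$ is defined for all but finitely many $\beta$ and is nonincreasing in $\beta$.

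In the regime of Theorem 1, if $m=1$ then $\pi_m\to1$ for every $\beta$. If $m>1$, then $\beta_c=\min_{i<m}\beta_{im}$ is positive, and

$$\pi_m\to1\ \text{ for }\beta<\beta_c,\qquad\pi_m\to0\ \text{ for }\beta>\beta_c.\tag{12}$$

*Proof:* Let $\Lambda_i(\theta)=\ln(1-q_i+q_ie^{-\theta R_i})$ and $\varphi_i(t)=-t\Lambda_i(1/t)$. We have $I_i(y)=\sup_{\theta\ge0}\{-\theta y-\Lambda_i(\theta)\}$, and the supremum is attained at a positive $\theta$ when $0<y<D_i$. This gives the dual formula (see also [11])

$$V_i(\beta)=\max_{t>0}\{\varphi_i(t)-t\beta\},\qquad0<\beta<I_i(0).\tag{13}$$

The function $g=e^{\Lambda_j}-e^{\Lambda_i}$ has $g(0)=0$ and $g(\infty)=q_i-q_j>0$. Its derivative has the sign of the increasing function $D_i-D_je^{-\theta(R_j-R_i)}$. So there is $t_0\in(0,\infty]$ with $\varphi_i>\varphi_j$ for $t<t_0$ and $\varphi_i<\varphi_j$ for $t>t_0$.

Suppose that $0<\beta<\beta'<I_j(0)$, that $V_i(\beta)\ge V_j(\beta)$, and that $V_i(\beta')\le V_j(\beta')$. Let $t$ attain (13) for $(i,\beta)$ and let $t'$ attain it for $(j,\beta')$. For all $s,s'>0$,

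$$\varphi_i(t)-t\beta\ge\varphi_j(s)-s\beta,\qquad\varphi_j(t')-t'\beta'\ge\varphi_i(s')-s'\beta'.\tag{14}$$

Taking $(s,s')=(t,t')$ gives $t\le t_0\le t'$. Taking $(s,s')=(t',t)$ and adding gives $t\ge t'$. Thus $t=t'=t_0$ and $\varphi_i(t)=\varphi_j(t)$. By (14), $t$ then attains (13) for $(i,\beta')$ as well. Hence $\varphi_i'(t)$ equals both $\beta$ and $\beta'$, a contradiction.

It follows that once $V_i$ has caught up with $V_j$, it stays strictly ahead on $(0,I_j(0))$. Moreover $V_i>0=V_j$ on $[I_j(0),I_i(0))$. By continuity, $\beta_{ij}=\inf\{\beta>0:V_i(\beta)\ge V_j(\beta)\}$ has the stated properties.

Since $V_i(0)=D_i$, we have $\beta_{im}>0$ for $i<m$ and $\beta_{mj}=0$ for $j>m$. The remaining assertions now follow from Corollary 1. ■

The selected rate therefore only moves downward as the bias is reduced. The last theorem shows that a fine resolution postpones this descent. When $N$ is large, a rate keeps being used after it loses the lead, and a brief run of NACKs no longer takes it out of service.

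*Theorem 3:* There are positive constants $c$, $C$, $M_0$, depending only on the $R_i$ and $q_i$, with the following properties.

(a) If $M\ge M_0$, $N\le e^{cM}$, $B\le1/(16r)$ and $\ln(1/B)\le c(M+N)$, then $\pi_j\le B+e^{-cM}$ for every $j\ne m$.

(b) For all $M$ and $N$, if $\ln(1/B)\ge C(M+N)$, then $\pi_1\ge1-e^{-(M+N)}$.

*Proof of (a):* Choose $z$ with $\max_{j\ne m}D_j<z<D_m$. Call a window of rate $m$ *misleading* if its estimate is at most $z$. Call a window of any other rate misleading if its estimate is at least $z$. A fresh window is misleading with probability at most $e^{-c_0M}$, for some constant $c_0\in(0,1]$. By (7),

$$E\big[p_i(n+1)\,\mathbf 1\{i\text{ is misleading at time }n\}\big]\le e^{-c_0M}.\tag{15}$$

Let $\psi$ be the stationary probability that $m$ is misleading. If $j\ne m$ leads at time $n$, then $j$ or $m$ is misleading. In addition $p_j(n+1)\ge1/(rN)$, because in (2) either some other rate gives up a full $1/N$ or all other rates end at $B$. By (P2) and (15),

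$$\pi_j\le B+N\Pr\{\hat m(n)=j\}\le B+N\psi+rN^2e^{-c_0M}.$$

We shall take $c\le c_0/8$. It then suffices to prove that $\psi\le3e^{-c_0M/2}$.

Let $\nu\ge1$ be a large constant, fixed below, and require also that $c(1+2\nu)\le c_0/2$. If $N<2\nu M$, then $B\ge e^{-c_0M/2}$, and (15) with (P1) gives $\psi\le e^{-c_0M/2}$. Otherwise $N\ge2\nu M$, and since $\nu c\le1/4$,

$$N\ge\nu\,(M+\ln(1/B)).\tag{16}$$

Assume (16), and put $\eta=1/(4r)$ and $K=16rM$. We use two facts.

- In one TTI, $p_j$ rises by at most $(r-1)/N$. If $p_j>\eta/2$ and $j$ does not lead, then $p_j$ falls by exactly $1/N$.
- Starting at any stopping time, the probability that $K$ TTIs with $p_i>\eta/2$ pass with fewer than $M$ uses of $i$ among them is at most $e^{-M/4}$.

An *alarm* begins when $\max_{j\ne m}p_j$ reaches $2\eta$ or more, and it ends when this maximum is next at most $\eta$. Outside alarms $p_m>1/2$. If $\alpha$ is the upper long-run mean fraction of TTIs spent in alarms, then (15) gives

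$$\psi\le\alpha+2e^{-c_0M}.\tag{17}$$

*Step 1: alarms end quickly.* Start from any history, and let $n_1$ be the time of the $M$th further use of rate $m$. By (P1) and Markov's inequality, it arrives within $8M/B$ TTIs with probability at least $7/8$.

Except with probability $r(2N+1)e^{-c_0M}+re^{-M/4}$, the following also hold.

- The positions $L_m(n_1),\dots,L_m(n_1)+2N$ of rate $m$ are not misleading.
- For each $j\ne m$, the positions $L_j(n_1)+M,\dots,L_j(n_1)+M+2N$ are not misleading.
- Each $j\ne m$ is used at least $M$ times in the first $K$ TTIs after $n_1$ that have $p_j>\eta/2$, if that many occur.

In that case, among the $2N$ TTIs after $n_1$, rate $j$ leads in at most $K$ of those that have $p_j>\eta/2$. If $p_j$ exceeded $\eta/2$ in all $2N$ of them, it would fall by at least $(2N-rK)/N$. This is greater than 1 for large $\nu$, which is impossible. Counting from the last time at which $p_j\le\eta/2$, we obtain for large $\nu$

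$$p_j(n_1+2N+1)\le\eta/2+(K+1)r/N\le\eta.$$

For large $M$, an alarm thus ends within $8M/B+2N+2$ TTIs with probability at least $1/2$, from any history. Its conditional mean length is at most $20(M/B+N)$.

*Step 2: alarms rarely begin.* Consider an alarm, other than the first, triggered by rate $j$. Let $\ell$ be the number of TTIs strictly between the last time with $p_j\le\eta$ and the start of the alarm. In these TTIs both $p_j$ and $p_m$ exceed $\eta$. If $j$ leads in $\ell'$ of them, the rise of $p_j$ requires

$$r\ell'-\ell\ge\eta N-r\ge\eta N/2.$$

Hence $\ell'>\ell/r$ and $\ell\ge\eta N/(2r)$.

Fix $j$, $\ell$ and the starting time of such a run. Cut the run into $b=\lfloor\ell/W\rfloor$ blocks of length $W=4rK$ and a remainder. For large $\nu$ we have $b\ge4r$. Call a block *bad* if $p_j,p_m>\eta$ throughout it and $j$ leads at some time after its first $K$ TTIs.

In a bad block, either $j$ or $m$ is used fewer than $M$ times in the first $K$ TTIs, or one of at most $2W$ windows that were fresh at its start is misleading. Given the past, a block is therefore bad with probability at most

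$$2e^{-M/4}+2We^{-c_0M}\le e^{-c_1M}$$

for a constant $c_1>0$ and large $M$.

If $b'$ blocks are bad, then $\ell/r<\ell'\le bK+(b'+1)W$. This implies $b'>3b/(4r)-1\ge b/(2r)$. The run thus has probability at most $2^be^{-c_1Mb/(2r)}\le e^{-c_2\ell}$ for large $M$. Summing over $j$ and $\ell$, the mean number of alarms begun per TTI is at most $C_1e^{-c_3N}$. None of the positive constants $c_1,c_2,c_3,C_1$ depends on $\nu$.

*Step 3.* The two steps give $\alpha\le20C_1(M/B+N)e^{-c_3N}$. Choose $\nu\ge4/c_3$. Then (16) gives $e^{-c_3N/2}\le B^2e^{-2M}$, so $\alpha\le e^{-M}$ for large $M$. By (17), $\psi\le3e^{-c_0M/2}$, as required.

*Proof of (b):* Call a state *locked* if $\hat D_j=0$ and $p_j=B$ for every $j\ne1$. In a locked state rate 1 leads, and only a probe can unlock it. Unlocked spells thus begin at most $rB$ times per TTI on average.

By Lemma 1, any state becomes locked within $T_0$ TTIs with probability at least $((1-q_1)/2)^{T_0}$. The mean length of an unlocked spell is therefore at most $e^{C_2(M+N)}$ for a constant $C_2$. Hence

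$$1-\pi_1\le rB+rBe^{C_2(M+N)},$$

which is at most $e^{-(M+N)}$ if $C$ is large enough. ■

When $m>1$, part (b) shows that no window length makes the algorithm nearly optimal for all small biases. The window length in the convergence statements of [1] must therefore be allowed to depend on $B$.

## IV. Numerical Results

This section evaluates the formulas of Section III; it reports no simulations. For two rates $j$ and $k$ with $0<V_j(\beta)\le V_k(\beta)$, formula (8) reduces to

$$\mathcal E_j(\beta)=\min_{V_j(\beta)\le y\le V_k(\beta)}\{I_k(y)-I_j(y)\}.\tag{18}$$

We take the rates 0.48 and 0.72 Mb/s from the set used in [1], with illustrative success probabilities 0.99 and 0.75. The throughputs are 0.4752 and 0.54 Mb/s, so selecting the lower rate loses 12%.

| $\beta$ | $V_1$ (Mb/s) | $V_2$ (Mb/s) | $\mathcal E_1$ | $\mathcal E_2$ | selected rate (Mb/s) |
|---|---|---|---|---|---|
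| 0.005 | 0.470 | 0.508 | 0.005 | 0 | 0.72 |
| 0.010 | 0.467 | 0.495 | 0.010 | 0 | 0.72 |
| 0.020 | 0.463 | 0.475 | 0.008 | 0 | 0.72 |
| $\beta_c\approx0.031$ | 0.459 | 0.459 | 0 | 0 | threshold |
| 0.050 | 0.454 | 0.436 | 0 | 0.015 | 0.48 |
| 0.100 | 0.441 | 0.391 | 0 | 0.055 | 0.48 |

TABLE I. Robust throughputs and frequency exponents for $N=o(M)$, rounded to three decimals.

For small $\beta$ the loss is, to exponential order, just the cost of probing, and $\mathcal E_1=\beta$. The exponent of the loss peaks at about 0.013, near $\beta=0.013$, and then falls to zero at $\beta_c$. Even in a stationary channel there is thus a best positive bias, to exponential order, and a smaller one increases the loss. These figures ignore factors $e^{o(M)}$, which can matter for short windows.

## V. Conclusions

We analyzed the steady state of pursuit learning with per-rate windows, for a stationary channel with independent errors and with ties resolved toward the lowest rate. When $N=o(M)$ and the bias is exponentially small in $M$, the algorithm maximizes a Kullback–Leibler robust throughput of radius $\frac1M\ln\frac1B$. The exponents of all its rate frequencies are then given by Theorem 1. For large $M$ and $N$ subexponential in $M$, window length and resolution protect the best rate equally well, up to constant factors. A small constant multiple of $M+N$ is a safe value for $\ln(1/B)$, and a large multiple drives the algorithm to the lowest rate. The exact threshold for $N$ proportional to $M$, other tie rules, and time-varying channels are not settled here.

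## References

[1] M. A. Haleem and R. Chandramouli, "Adaptive transmission rate assignment for fading wireless channels with pursuit learning algorithm," Stevens Institute of Technology, Hoboken, NJ.

[2] B. J. Oommen and J. K. Lanctôt, "Discretized pursuit learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 20, pp. 931–938, 1990.

[3] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, pp. 795–805, 2012.

[4] X. Zhang, B. J. Oommen, O.-C. Granmo, and L. Jiao, "A formal proof of the ε-optimality of discretized pursuit algorithms," *Applied Intelligence*, doi:10.1007/s10489-015-0670-1.

[5] J. Denrell and J. G. March, "Adaptation as information restriction: The hot stove effect," *Organization Science*, vol. 12, pp. 523–538, 2001.

[6] R. Sarin and F. Vahid, "Payoff assessments without probabilities: A simple dynamic model of choice," *Games Econ. Behav.*, vol. 28, pp. 294–309, 1999.

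[7] J. Denrell, "Adaptive learning and risk taking," *Psychological Review*, vol. 114, pp. 177–187, 2007.

[8] A. Haupt and A. Narayanan, "Risk preferences of learning algorithms," arXiv:2205.04619.

[9] K. Xu and S.-Y. Yun, "Reinforcement with fading memories," arXiv:1907.12227.

[10] H. Robbins, "A sequential decision problem with a finite memory," *Proc. Natl. Acad. Sci. USA*, vol. 42, pp. 920–923, 1956.

[11] A. Ahmadi-Javid, "Entropic value-at-risk: A new coherent risk measure," *J. Optim. Theory Appl.*, vol. 155, pp. 1105–1123, 2012.

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.
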